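\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\fs}{\widehat{\partial}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\graph}{graph}

\makeatletter
\renewcommand\@biblabel[1]{#1.}
\makeatother

\begin{document}

\title{\bf Characterizations of Robustly Quasiconvex Functions\\ in Arbitrary Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract} Lower semicontinuous robustly quasiconvex functions are shown to obey the fuzzy Fermat rule for Fr\'echet subgradients in every Banach space. This gives characterizations of robust quasiconvexity that need no Asplund assumption. For locally Lipschitz functions in dimension at least two, Fr\'echet subgradients exist at every point, and it suffices to test one of them at each point.
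\end{quote}

\section{Introduction}
A function is robustly quasiconvex when it stays quasiconvex after any small linear functional is added to it. The class goes back to Phu and An \cite{PhuAn}. It was developed by Barron, Goebel and Jensen \cite{BGJ1,BGJ2,BGJ3}, who found first-order and viscosity criteria in finite dimensions. Building on \cite{ACL94,ACL95}, Bui, Khanh and Tran \cite{BKT} proved two criteria in terms of Fr\'echet subgradients for lower semicontinuous functions on Asplund spaces. To our knowledge these are still the most general criteria of their kind. Khanh and Phat \cite{KP} later gave a second-order condition which is sufficient for $C^1$ functions, and they proved its necessity for $C^{1,1}$ functions and for $C^1$ functions of one variable. Outside Asplund spaces a Lipschitz function may have no Fr\'echet subgradient at all. The usual remedy is to work with Dini derivatives or with the larger Clarke subdifferential, as in \cite{ACL94} for quasiconvexity and in \cite{Matos} for strong quasiconvexity.

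\medskip
Our purpose is to remove the Asplund assumption while keeping the Fr\'echet subdifferential. Section~2 recalls the criteria of \cite{BKT} and the standard tools. Section~3 contains the main new fact: robust quasiconvexity by itself produces Fr\'echet subgradients, enough for the fuzzy Fermat rule to hold in any Banach space (Theorem~\ref{Fuzzy}). In dimension at least two it even produces one at every point near which the function is Lipschitz (Theorem~\ref{Everywhere}). Three consequences are drawn in Section~4. The first, Theorem~\ref{Main}, characterizes robust quasiconvexity in all Banach spaces and contains both theorems of \cite{BKT}. The second, Theorem~\ref{Selection}, replaces the subdifferential of a locally Lipschitz function by a single selection. The third, Theorem~\ref{Second}, is a second-order necessary condition for all lower semicontinuous functions, which yields a characterization in the $C^1$ case. Theorems~\ref{Everywhere} and~\ref{Selection} and the necessity part of Theorem~\ref{Second} appear to be new even in $\R^2$.

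\section{Preliminaries}
Throughout, $X\ne\{0\}$ is a real Banach space with dual $X^*$, $\alpha>0$, $\Rb:=\,]-\infty,\infty]$, and $\B_r(x)$ is the open ball with center $x$ and radius $r$. Let $\varphi:X\to\Rb$ be proper and lower semicontinuous (l.s.c.), with domain $\dom\varphi$ and epigraph $\epi\varphi$. For $\eps>0$, we call $p\in X^*$ an \emph{$\eps$-support} of $\varphi$ at $x\in\dom\varphi$ if
$$
\varphi(y)\ge\varphi(x)+\la p,y-x\ra-\eps\|y-x\|\quad\text{for all $y$ near $x$}.
$$
The \emph{Fr\'echet subdifferential} $\fs\varphi(x)$ consists of the functionals that are $\eps$-supports at $x$ for every $\eps>0$. It is empty for $x\notin\dom\varphi$. The subdifferential of a convex function $g$ is written $\partial g$. An operator $T:X\rightrightarrows X^*$ is \emph{quasimonotone} if $\la x^*,y-x\ra$ and $\la y^*,x-y\ra$ are never both positive for $(x,x^*),(y,y^*)\in\graph T$.

\begin{Definition}
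The function $\varphi$ is \textbf{quasiconvex} if its sublevel sets are convex. It is \textbf{$\alpha$-robustly quasiconvex} if $\varphi_{v^*}:=\varphi+\la v^*,\cdot\ra$ is quasiconvex whenever $\|v^*\|\le\alpha$.
\end{Definition}

By a passage to the limit, it is enough to consider $\|v^*\|<\alpha$. We shall use robustness through the following property, an epigraphical form of the slope condition of \cite{PhuAn}.

\begin{Lemma}\label{Chord}
Let $\varphi$ be $\alpha$-robustly quasiconvex. If $(x,r),(y,s)\in\epi\varphi$ and $|r-s|\le\alpha\|x-y\|$, then the segment joining these two points lies in $\epi\varphi$.
\end{Lemma}
\begin{proof}
Choose $v^*$ with $\|v^*\|\le\alpha$ and $\la v^*,y-x\ra=r-s$. Then $\varphi_{v^*}\le r+\la v^*,x\ra$ at $x$ and at $y$, hence on $[x,y]$. At the point $(1-\mu)x+\mu y$ this says that $\varphi\le(1-\mu)r+\mu s$.
\end{proof}

For $(x,x^*),(y,y^*)\in\graph\fs\varphi$, consider the conditions
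\begin{gather}
\forall z\in X:\quad\varphi(z)\le\varphi(x)\ \Longrightarrow\ \la x^*,z-x\ra\le-\min\{\alpha\|z-x\|,\varphi(x)-\varphi(z)\},\label{A}\\
\min\{\la x^*,y-x\ra,\la y^*,x-y\ra\}>-\alpha\|y-x\|\ \Longrightarrow\ \la x^*-y^*,x-y\ra\ge0.\label{B}
\end{gather}
The result to be improved reads as follows. It is not used in our proofs.

\begin{Theorem}[{\cite[Theorems 3.1 and 3.2]{BKT}}]\label{Old}
A proper l.s.c.\ function $\varphi$ on an Asplund space is $\alpha$-robustly quasiconvex if and only if \eqref{A} holds on $\graph\fs\varphi$, and if and only if \eqref{B} holds on $\graph\fs\varphi$.
\end{Theorem}

The necessity of these conditions does not depend on the space. It follows from a two-sided version of \eqref{A}:
\begin{equation}\label{C}
\forall z\in X,\ \forall r\in[-\alpha,\alpha]:\quad\varphi(z)\le\varphi(x)+r\|z-x\|\ \Longrightarrow\ \la x^*,z-x\ra\le r\|z-x\|.
\end{equation}

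\begin{Lemma}\label{Necessary}
If $\varphi$ is $\alpha$-robustly quasiconvex, then \eqref{A}, \eqref{B} and \eqref{C} hold on $\graph\fs\varphi$.
\end{Lemma}
\begin{proof}
Under the premise of \eqref{C}, Lemma~\ref{Chord} gives $\varphi(x+\tau(z-x))\le\varphi(x)+\tau r\|z-x\|$ for $\tau\in[0,1]$. Letting $\tau\downarrow0$ proves \eqref{C}. For $z\ne x$, the choice $r=-\min\{\alpha,(\varphi(x)-\varphi(z))/\|z-x\|\}$ gives \eqref{A}. If \eqref{B} fails, then $x\neq y$ and, with $e:=(y-x)/\|y-x\|$,
\begin{equation}\label{FailB}
\la y^*,e\ra<r<\la x^*,e\ra\quad\text{for some } r\in\,]-\alpha,\alpha[.
\end{equation}
Then \eqref{C} yields both $\varphi(y)>\varphi(x)+r\|y-x\|$ and $\varphi(x)>\varphi(y)-r\|y-x\|$, which is absurd.
\end{proof}

Besides the sum rule for continuous convex functions, we need three classical facts (see \cite{Phelps}; the second is a form of the separation theorem).
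\begin{itemize}
\item \emph{Ekeland's principle.} Let $F$ be l.s.c.\ and bounded below on a complete metric space $(M,d)$, let $F(z_0)<\infty$ and $\eps>0$. Then some $z\in M$ satisfies $F(z)+\eps d(z,z_0)\le F(z_0)$ and minimizes $F+\eps d(\cdot,z)$.
\item \emph{The sandwich theorem.} Let $k:X\to\R$ be continuous and concave, with $k\le\gamma$ on a nonempty convex set $C$. Then there are $p\in X^*$ and $\beta\in\R$ such that $k\le p+\beta$ on $X$ and $p+\beta\le\gamma$ on $C$.
\item \emph{The Br{\o}ndsted--Rockafellar theorem.} Let $g:X\to\R$ be continuous and convex, with $g\ge g(0)+q-\beta$ for some $q\in X^*$ and $\beta>0$. Then there are $y\in X$ and $y^*\in\partial g(y)$ with $\|y\|\le\sqrt\beta$ and $\|y^*-q\|\le\sqrt\beta$.
\end{itemize}

The next property is the fuzzy Fermat rule. We borrow its name from Penot \cite{Penot}, who uses it for spaces rather than for individual functions.

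\begin{Definition}
A proper l.s.c.\ function $\varphi$ is \textbf{reliable} if, for every continuous convex $g:X\to\R$, every local minimizer $\bar x\in\dom\varphi$ of $\varphi+g$ and every $\eta>0$, there are $x,y\in\B_\eta(\bar x)$, $x^*\in\fs\varphi(x)$ and $y^*\in\partial g(y)$ such that
$$
|\varphi(x)-\varphi(\bar x)|<\eta\quad\text{and}\quad\|x^*+y^*\|<\eta .
$$
\end{Definition}

Reliability is preserved by translations and by adding continuous affine functions. By a theorem of Fabian \cite{Fabian} (see also \cite[Theorem 2.33]{Mor}), \emph{every proper l.s.c.\ function on an Asplund space is reliable}. The two lemmas below are the mean value argument of Zagrodny \cite{Zag} and the three-point lemma of \cite{ACL95}; see also \cite{Penot}. We include the proofs to show that they involve the reliability of one function only.

\begin{Lemma}\label{Mean}
Let $f$ be reliable, and let $c\in\dom f$ minimize $f$ on a segment $S=[u,v]$, where possibly $u=v$. Then there are $(x_n,x_n^*)\in\graph\fs f$ such that $x_n\to c$ and $\liminf_n\la x_n^*,w-x_n\ra\ge0$ for every $w=c+\tau(v-c)$ with $\tau\ge0$.
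\end{Lemma}
\begin{proof}
Let $d$ be the distance to $S$. By compactness, $f$ is bounded below on $U:=\{d\le\rho\}$ for some $\rho>0$. Put $F_n:=f+nd+\|\cdot-c\|^2$. Ekeland's principle gives $z_n\in U$ with $F_n(z_n)\le f(c)$ that minimizes $F_n+\|\cdot-z_n\|/n$ on $U$. Then $d(z_n)\to0$, and each cluster point $z\in S$ of $(z_n)$ satisfies $f(z)+\|z-c\|^2\le f(c)$. Hence $z_n\to c$. For large $n$, reliability provides $x_n,y_n\in\B_{1/n^2}(z_n)$, $x_n^*\in\fs f(x_n)$ and $d_n^*\in\partial d(y_n)$ with $\|x_n^*+nd_n^*\|\to0$.

Since $\|d_n^*\|\le1$, it remains to show that $\la d_n^*,w-y_n\ra\le0$ for large $n$. We have $\la d_n^*,z-y_n\ra\le-d(y_n)$ for all $z\in S$, which settles the case $w\in S$. Otherwise $c\ne v$ and $\tau>1$. Let $s_n\in S$ be a point nearest to $y_n$. Then
$$
\la d_n^*,s_n-y_n\ra\le0,\qquad\la d_n^*,v-s_n\ra\le-d(y_n)+\|y_n-s_n\|=0 .
$$
As $s_n\to c$, the vector $w-s_n$ is eventually a positive multiple of $v-s_n$, and the claim follows.
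\end{proof}

We say that $T:X\rightrightarrows X^*$ has the \emph{three-point property} for $f$ if, whenever $v\in\,]u,w[$ and $f(u)<f(v)$, there are $c\in[u,v[$ and $(x_n,x_n^*)\in\graph T$ with $x_n\to c$ and $\la x_n^*,w-x_n\ra>0$ for all $n$. A \emph{selection} of $\fs f$ is a map $T:X\to X^*$ with $T(x)\in\fs f(x)$ for every $x\in X$.

\begin{Lemma}\label{Three}
The operator $T$ has the three-point property for $f$ in each of the following cases:
\begin{itemize}
\item[\rm(a)] $f$ is reliable and $T=\fs f$;
\item[\rm(b)] $f:X\to\R$ is locally Lipschitz and $T$ is a selection of $\fs f$.
\end{itemize}
\end{Lemma}
\begin{proof}
(a) Choose $\ell\in X^*$ with $0<\la\ell,v-u\ra<f(v)-f(u)$. Then $f-\ell$ attains its minimum over $[u,v]$ at some $c\ne v$. Lemma~\ref{Mean}, applied to $f-\ell$, gives $x_n\to c$ and $x_n^*\in\fs f(x_n)$ with $\liminf_n\la x_n^*,w-x_n\ra\ge\la\ell,w-c\ra>0$.

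(b) The Lipschitz function $\tau\mapsto f(u+\tau(v-u))$ has a positive derivative at some $\tau\in\,]0,1[$. This derivative equals $\la T(c),v-u\ra$, where $c:=u+\tau(v-u)$. Take $x_n=c$.
\end{proof}

\section{Fr\'echet Subgradients of Robustly Quasiconvex Functions}
In this section $\varphi:X\to\Rb$ is proper, l.s.c.\ and $\alpha$-robustly quasiconvex. No Fr\'echet smooth variational principle is available in a general Banach space. We therefore use convex separation in the space variable and differentiate only with respect to the level. For $s\in\R$ and a continuous concave function $k:X\to\R$, put
$$
C_s:=\{y\in X:\varphi(y)\le s\},\qquad\sigma_k(s):=\sup_{C_s}k,\qquad m:=\inf\{s: C_s\text{ has at least two points}\}.
$$
Note that
\begin{equation}\label{NonMin}
\varphi(x)>m\quad\text{whenever $x\in\dom\varphi$ is not a global minimizer of $\varphi$}.
\end{equation}
Indeed, let $\varphi(y)<t:=\varphi(x)$. For small $\kappa>0$, Lemma~\ref{Chord} applies to $(x,t)$ and $(y,t-2\kappa)$, so $C_{t-\kappa}$ contains both $y$ and $(x+y)/2$.

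\begin{Lemma}\label{Lip}
Let $t>m$.
\begin{itemize}
\item[\rm(a)] There are $\kappa>0$ with $t-\kappa>m$ and $z_1,z_2\in C_{t-\kappa}$ such that
\begin{equation}\label{LipEst}
\sigma_k(s)\le\sigma_k(s')\le\sigma_k(s)+\frac{s'-s}{2\kappa}\Big(\sigma_k(s)-\min_{i=1,2}k(z_i)\Big)
\end{equation}
whenever $k$ is continuous and concave, $t-\kappa\le s\le s'\le t+\kappa$ and $\sigma_k(s)<\infty$. In particular, $\sigma_k$ is Lipschitz on $[t-\kappa,t+\kappa]$ as soon as it is finite at one point of this interval.
\item[\rm(b)] If $C_t$ is contained in a line, then so is $\dom\varphi$.
\end{itemize}
\end{Lemma}
\begin{proof}
Choose $z_1\ne z_2$ and $\kappa>0$ with $\varphi(z_i)\le t-5\kappa$ and $8\kappa\le\alpha\|z_1-z_2\|$. Let $s'\ge t-\kappa$ and $y\in C_{s'}$. For some $i$ we have $\alpha\|y-z_i\|\ge4\kappa$. Lemma~\ref{Chord}, applied to $(y,s')$ and $(z_i,s'-4\kappa)$, gives
\begin{equation}\label{Slide}
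(1-\mu)y+\mu z_i\in C_{s'-4\kappa\mu}\qquad\text{for all }\mu\in[0,1].
\end{equation}
For (a), take $\mu=(s'-s)/(4\kappa)\le1/2$ and let $b:=\min_ik(z_i)\le\sigma_k(s)$. Concavity gives $(1-\mu)\sigma_k(s')+\mu b\le\sigma_k(s)$, and \eqref{LipEst} follows. For (b), suppose that $C_t$ lies in a line $Y$ and that $y\in C_{s'}\setminus Y$ with $s'>t$. By \eqref{Slide} with $\mu=1/2$, the set $C_{s'-2\kappa}\setminus Y$ is nonempty. Finitely many repetitions produce a point of $C_t\setminus Y$, a contradiction.
\end{proof}

Let $\psi$ be a real function that is Lipschitz near $t\in\R$. A number $\lambda$ is a \emph{supergradient} of $\psi$ at $t$ if $\psi(s)\le\psi(t)+\lambda(s-t)+o(|s-t|)$ as $s\to t$. Equivalently, $D^+\psi(t)\le\lambda\le D_-\psi(t)$, where
$$
D^+\psi(t):=\limsup_{\delta\downarrow0}\frac{\psi(t+\delta)-\psi(t)}{\delta},\qquad D_-\psi(t):=\liminf_{\delta\downarrow0}\frac{\psi(t)-\psi(t-\delta)}{\delta}.
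$$
For $t>m$ and $x\in C_t$, the normal cone to $C_t$ at $x$ is $N(C_t;x):=\{p\in X^*:\sigma_p(t)=\la p,x\ra\}$. Since $\sigma_p(s)$ is convex in $p$,
\begin{equation}\label{Convex}
\{(p,\lambda): p\in N(C_t;x),\ \lambda\text{ is a supergradient of $\sigma_p$ at $t$}\}\quad\text{is convex}.
\end{equation}
The following lemma is the key step. It says that a second dimension rules out convex corners of $\sigma_k$.

\begin{Lemma}\label{Key}
Suppose that $\dom\varphi$ is not contained in a line. If $t>m$, $k$ is continuous and concave, and $\sigma_k(t)<\infty$, then $\sigma_k$ has a supergradient at $t$.
\end{Lemma}
\begin{proof}
The sandwich theorem gives $p\in X^*$ and $\beta\in\R$ such that $\sigma_k\le\sigma_p+\beta$, with equality at $t$. It is thus enough to treat $\sigma_p$, which is Lipschitz near $t$ by Lemma~\ref{Lip}. Put $\gamma(u):=\sigma_p(t)-\la p,u\ra$, so that $\gamma\ge0$ on $C_t$.

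\medskip\noindent
\textbf{Case 1.} For every $\eta>0$ there are $u_1\ne u_2$ in $C_t$ with $\max_i\gamma(u_i)\le\eta\|u_1-u_2\|$.

Suppose that there is no supergradient. Choose $\lambda$ and $c>0$ with $D_-\sigma_p(t)<\lambda<\lambda+c<D^+\sigma_p(t)$. The affine function
$$
\Lambda(y,s):=\la p,y\ra-\sigma_p(t)-\lambda(s-t)
$$
is nonpositive on $C_t\times\{t\}$. Take $u_1,u_2$ corresponding to $\eta:=c\alpha/16$, and let $d:=\|u_1-u_2\|$. By the choice of $\lambda$ and $c$, there are $0<\delta'\le\delta\le\alpha d/16$ and points $P_0=(y_0,t+\delta)$ and $P'=(y',t-\delta')$ of $\epi\varphi$ such that
$$
\Lambda(P_0)>c\delta,\qquad\Lambda(P')>0 .
$$
Pick $u\in\{u_1,u_2\}$ with $\|u-y_0\|\ge d/2$, and set $\mu:=8\delta/(\alpha d)\le1/2$. By Lemma~\ref{Chord}, the point $P_1=(y_1,s_1):=(1-\mu)P_0+\mu(u,t)$ lies in $\epi\varphi$. Moreover,
$$
\Lambda(P_1)>\frac{c\delta}{2}-\mu\eta d=0,\qquad t<s_1\le t+\delta,\qquad\|y_1-y_0\|\ge\frac{4\delta}{\alpha}.
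$$
Hence $\|y_j-y'\|\ge2\delta/\alpha$ for some $j\in\{0,1\}$, while the heights of $P_j$ and $P'$ differ by at most $2\delta$. By Lemma~\ref{Chord} again, $[P_j,P']\subset\epi\varphi$. This segment meets $C_t\times\{t\}$, and $\Lambda$ is positive on it. This is a contradiction.

\medskip\noindent
\textbf{Case 2.} There is $\eta>0$ such that $\eta\|u_1-u_2\|\le\max_i\gamma(u_i)$ for all $u_1,u_2\in C_t$.

A sequence maximizing $p$ on $C_t$ is then Cauchy, and its limit $x\in C_t$ satisfies $p\in N:=N(C_t;x)$. By Lemma~\ref{Lip}(b), there are $u_1,u_2\in C_t$ with $u_1-x$ and $u_2-x$ linearly independent. Choose $w^*\in X^*$ with $\la w^*,u_1-x\ra=1$ and $\la w^*,u_2-x\ra=-1$. Then $\{r\in\R:p+rw^*\in N\}$ is a compact interval $[r_1,r_2]$ containing $0$. So $p$ is a convex combination of $q_i:=p+r_iw^*$, $i=1,2$, which belong to $N$ but not to its interior.

If $q_i$ fell under Case 2, with a constant $\eta'$, we would have $\la q_i,u-x\ra\le-\eta'\|u-x\|$ for all $u\in C_t$, and $q_i$ would be interior to $N$. Thus both $q_1$ and $q_2$ fall under Case 1, and \eqref{Convex} completes the proof.
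\end{proof}

\begin{Lemma}\label{Transfer}
Let $x\in\dom\varphi$, $t:=\varphi(x)>m$ and $p\in N(C_t;x)$. If $\lambda>0$ is a supergradient of $\sigma_p$ at $t$, then $p/\lambda\in\fs\varphi(x)$.
\end{Lemma}
\begin{proof}
Fix $\eps>0$ and put $s:=t+\la p/\lambda,y-x\ra-\eps\|y-x\|$. Since $s-t=O(\|y-x\|)$, for $y\ne x$ near $x$ we get
$$
\sigma_p(s)\le\la p,y\ra-\lambda\eps\|y-x\|+o(\|y-x\|)<\la p,y\ra .
$$
Hence $y\notin C_s$, that is, $\varphi(y)>s$.
\end{proof}

We can now correct an approximate subgradient to an exact one without moving the base point.

\begin{Lemma}\label{Correct}
Suppose that $\dom\varphi$ is not contained in a line. If $0<\eps\le\alpha/8$ and $p$ is an $\eps$-support of $\varphi$ at $x$, then there is $x^*\in\fs\varphi(x)$ with $\|x^*-p\|\le8\eps(1+\|p\|/\alpha)$.
\end{Lemma}
\begin{proof}
Let $t:=\varphi(x)$ and $\rho:=2\eps/\alpha$.

\medskip\noindent
\textbf{Case 1.} $x$ is not a global minimizer of $\varphi$.

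Here we only assume $\eps\le\alpha/4$, so $\rho\le1/2$. By \eqref{NonMin}, $t>m$. For $\omega\in\{1,-1\}$ consider the convex set
$$
S_\omega:=\{h\in X: x+\delta h\in C_{t+\omega\delta}\text{ for all sufficiently small }\delta>0\}.
$$
For any $\delta>0$, Lemma~\ref{Chord} shows that
\begin{equation}\label{Far}
y\in C_{t+\omega\delta},\quad\|y-x\|\ge\delta/\alpha\quad\Longrightarrow\quad(y-x)/\delta\in S_\omega .
\end{equation}
Taking $y$ with $\varphi(y)<t$ and $\delta$ small, we see that $S_\omega\ne\emptyset$. Since $p$ is an $\eps$-support, $p-\eps\|\cdot\|\le\omega$ on $S_\omega$. The sandwich theorem gives an affine function $q_\omega+\beta$ that majorizes $p-\eps\|\cdot\|$ on $X$ and is at most $\omega$ on $S_\omega$. The first property forces $\beta\ge0$ and $\|q_\omega-p\|\le\eps$. In particular, $q_\omega\le\omega$ on $S_\omega$.

Let $\delta>0$ be small and $y\in C_{t+\omega\delta}$. If $\|y-x\|\ge\delta/\alpha$, then $\la q_\omega,y-x\ra\le\omega\delta$ by \eqref{Far}. Otherwise the $\eps$-support inequality applies to $y$, and $\la q_\omega,y-x\ra\le\omega\delta+2\eps\|y-x\|\le(\omega+\rho)\delta$. Consequently,
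$$
\sigma_{q_\omega}(t+\omega\delta)\le\la q_\omega,x\ra+(\omega+\rho)\delta\quad\text{for all small }\delta>0 .
$$
By Lemma~\ref{Lip}, $\sigma_{q_\omega}$ is Lipschitz near $t$. Letting $\delta\downarrow0$, we obtain $q_\omega\in N(C_t;x)$ and
$$
\lambda_1:=D^+\sigma_{q_1}(t)\le1+\rho,\qquad\lambda_{-1}:=D_-\sigma_{q_{-1}}(t)\ge1-\rho .
$$
By Lemma~\ref{Key}, $\lambda_\omega$ is a supergradient of $\sigma_{q_\omega}$ at $t$. Some convex combination $(q,\lambda)$ of $(q_1,\lambda_1)$ and $(q_{-1},\lambda_{-1})$ satisfies $|\lambda-1|\le\rho$. By \eqref{Convex} and Lemma~\ref{Transfer}, $x^*:=q/\lambda\in\fs\varphi(x)$, and
$$
\|x^*-p\|\le2(\eps+\rho\|p\|)=2\eps+4\eps\|p\|/\alpha .
$$

\noindent
\textbf{Case 2.} $x$ is not a global minimizer of $\varphi_{v^*}$ for some $v^*$ with $\|v^*\|\le\alpha/2$.

Apply Case 1 to the $(\alpha/2)$-robustly quasiconvex function $\varphi_{v^*}$ and its $\eps$-support $p+v^*$, and then subtract $v^*$. The error is at most $2\eps+8\eps\|p+v^*\|/\alpha\le6\eps+8\eps\|p\|/\alpha$.

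\medskip\noindent
\textbf{Case 3.} $x$ is a global minimizer of $\varphi_{v^*}$ whenever $\|v^*\|\le\alpha/2$.

Then $\varphi(y)-t\ge\frac\alpha2\|y-x\|$ for all $y$. Hence $(1+\rho)(\varphi(y)-t)\ge\la p,y-x\ra$ for $y$ near $x$, and $x^*:=p/(1+\rho)$ has the required properties.
\end{proof}

\begin{Theorem}\label{Fuzzy}
Every proper l.s.c.\ $\alpha$-robustly quasiconvex function on a Banach space is reliable.
\end{Theorem}
\begin{proof}
Let $g$ be continuous and convex, and let $\bar x\in\dom\varphi$ be a local minimizer of $\varphi+g$. We may assume that $\bar x=0$ and $\varphi(0)=g(0)=0$. For large $L$, the infimal convolution of $g$ with $L\|\cdot\|$ agrees with $g$ near $0$, so we may assume that $g$ is $L$-Lipschitz on $X$. Setting $\varphi=\infty$ outside a small closed ball around $0$ preserves the hypotheses, so we may also assume that $\varphi+g\ge0$ on $X$.

Suppose first that $\dom\varphi$ lies in a one-dimensional subspace $Y$. As $Y$ is Asplund, the required points $x,y$ and subgradients exist for the restrictions of $\varphi$ and $g$ to $Y$. By the Hahn--Banach theorem, extend the subgradient of $g|_Y$ to some $y^*\in\partial g(y)$, and extend the sum of the two subgradients to some $e^*\in X^*$ of the same norm. Since $\varphi=\infty$ off $Y$, we have $x^*:=e^*-y^*\in\fs\varphi(x)$, as required.

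From now on $\dom\varphi$ is not contained in a line. We claim that there is $K>0$ such that, for all small $\eps>0$, one can find $x\in\dom\varphi$ and $p\in X^*$ with
\begin{equation}\label{Claim}
\|x\|+|\varphi(x)|\le K\eps,\quad\|p\|\le L,\quad g\ge-p-K\eps^2,\quad p\text{ is a $K\eps$-support of $\varphi$ at $x$}.
\end{equation}
This will finish the proof. Indeed, Lemma~\ref{Correct} then gives $x^*\in\fs\varphi(x)$ with $\|x^*-p\|=O(\eps)$, and the Br{\o}ndsted--Rockafellar theorem gives $y$ and $y^*\in\partial g(y)$ with $\|y\|+\|y^*+p\|=O(\eps)$.

Put $\delta:=\eps^2$. Since $-g\le\delta$ on $C_\delta$ and $g$ is $L$-Lipschitz with $g(0)=0$, the sandwich theorem provides $p_1$ and $\beta_1$ such that
\begin{equation}\label{Upper}
\|p_1\|\le L,\qquad\beta_1\ge0,\qquad g\ge-p_1-\beta_1,\qquad\sigma_{p_1}(\delta)\le\delta-\beta_1 .
\end{equation}
As $0\in C_\delta$, we have $\beta_1\le\delta$.

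\medskip\noindent
\textbf{Case 1.} $0$ is a global minimizer of $\varphi$.

The function $F:=(1+\eps)\varphi-p_1$ is at least $-\delta$ on $C_\delta$, and $F(0)=0$. Ekeland's principle gives $x\in C_\delta$ with $F(x)\le-\eps\|x\|$ and $F(y)\ge F(x)-\eps\|y-x\|$ for $y\in C_\delta$. The first inequality implies $\|x\|\le\eps$ and $0\le\varphi(x)\le\delta/(1+\eps)$. Because $\varphi(x)<\delta$, the second inequality also holds for $y\notin C_\delta$ near $x$. So $p_1/(1+\eps)$ is an $\eps$-support at $x$, and $p_1$ is a $(1+L)\eps$-support. This proves \eqref{Claim} with $p=p_1$.

\medskip\noindent
\textbf{Case 2.} $0$ is not a global minimizer of $\varphi$.

By \eqref{NonMin}, Lemma~\ref{Lip} applies with $t=0$. Take $\kappa,z_1,z_2$ from it, put $R:=\max_i\|z_i\|$, and let $\eps$ be so small that $\delta<\kappa$ and $\eps':=3(L+2)\eps\le1$. The sandwich theorem on $C_{-\delta}$ provides $p_0$ and $\beta_0$ such that
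\begin{equation}\label{Lower}
\|p_0\|\le L,\qquad\beta_0\ge0,\qquad g\ge-p_0-\beta_0,\qquad\sigma_{p_0}(-\delta)\le-\delta-\beta_0 .
\end{equation}
With $K_0:=1+LR/\kappa$, estimate \eqref{LipEst} gives $0\le\sigma_{p_0}(\delta)\le K_0\delta-\beta_0$. Therefore, for every $\theta\in[0,1]$, the functional $p_\theta:=(1-\theta)p_0+\theta p_1$ satisfies
\begin{equation}\label{Ptheta}
\|p_\theta\|\le L,\qquad g\ge-p_\theta-K_0\delta,\qquad p_\theta\le K_0\delta\ \text{ on }C_\delta .
\end{equation}

We first select a suitable $\theta$ and a suitable level. Define
$$
k_\theta:=p_\theta-\eps\|\cdot\|,\qquad\psi_\theta(s):=\sigma_{k_\theta}(s)-s\quad(|s|\le\delta).
$$
By \eqref{LipEst} and \eqref{Ptheta}, $\psi_\theta$ is Lipschitz with the constant $K_1:=1+(K_0\kappa+(L+1)R)/(2\kappa)$, which depends on neither $\theta$ nor $\eps$. For fixed $s$, the function $\theta\mapsto\psi_\theta(s)$ is finite, convex and l.s.c.\ on $[0,1]$, hence continuous. It follows that
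$$
\Delta(\theta):=\psi_\theta(\theta\delta)-\psi_\theta(\theta\delta-\delta)
$$
is continuous on $[0,1]$. We have $\psi_\theta(0)\ge0$, while $\psi_0(-\delta)\le0$ by \eqref{Lower} and $\psi_1(\delta)\le0$ by \eqref{Upper}. Thus $\Delta(0)\ge0\ge\Delta(1)$. Fix $\theta$ with $\Delta(\theta)=0$, and write $p,k,\psi$ for $p_\theta,k_\theta,\psi_\theta$.

The function $\psi$ takes equal values at the ends of $[\theta\delta-\delta,\theta\delta]$, so it has a local extremum at some $s_0\in\,]-\delta,\delta[$. At a local maximum, $0$ is a supergradient. At a local minimum, a supergradient exists by Lemma~\ref{Key}, and it can only be $0$. In both cases there is $\rho\in\,]0,\delta-|s_0|[$ such that $\psi(s)\le\psi(s_0)+\eps|s-s_0|$ for $|s-s_0|\le\rho$. Hence
$$
H(y,s):=k(y)-s-\eps|s-s_0|\le\psi(s_0)\quad\text{on}\quad M:=\{(y,s)\in\epi\varphi:|s-s_0|\le\rho\}.
$$

Choose $y_0\in C_{s_0}$ with $H(y_0,s_0)>\psi(s_0)-\eps\rho$. Apply Ekeland's principle to $-H$ on the closed set $M$, with the sum norm and the starting point $(y_0,s_0)$. We obtain $(x,t)\in M$ such that $H(x,t)\ge H(y_0,s_0)+\eps|t-s_0|$, whence $|t-s_0|<\rho$, and
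\begin{equation}\label{Ek}
\la p,y-x\ra-(s-t)\le2\eps(\|y-x\|+|s-t|)\qquad\text{for all }(y,s)\in M .
\end{equation}
If $\varphi(x)<t$, then \eqref{Ek} fails for $y=x$ and $s$ slightly below $t$, because $2\eps<1$. So $\varphi(x)=t\in\,]-\delta,\delta[$. Next,
$$
-K_1\delta-\delta\le\psi(s_0)-\eps\rho<H(x,t)\le K_0\delta-\eps\|x\|+\delta ,
$$
which gives $\|x\|\le(K_0+K_1+2)\eps$. Finally, let $y\ne x$ be near $x$, and put $s:=t+\la p,y-x\ra-\eps'\|y-x\|$. Then $|s-t|\le(L+1)\|y-x\|$ and $|s-s_0|\le\rho$. If $\varphi(y)\le s$, then $(y,s)\in M$ and \eqref{Ek} yields $\eps'\le2(L+2)\eps$, which is false. Thus $p$ is an $\eps'$-support of $\varphi$ at $x$. Together with \eqref{Ptheta}, this proves \eqref{Claim}.
\end{proof}

For quasiconvex functions on Asplund spaces, normals to sublevel sets can be described through subgradients at nearby points; see \cite{CCH}. Under robustness and Lipschitz continuity we recover the exact formula of convex analysis.

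\begin{Theorem}\label{Everywhere}
Let $\dim X\ge2$, and let $\varphi$ be proper, l.s.c.\ and $\alpha$-robustly quasiconvex. If $\varphi$ is finite and Lipschitz near $x$, then $\fs\varphi(x)\ne\emptyset$. If, in addition, $x$ is not a global minimizer of $\varphi$, then
$$
N(C_{\varphi(x)};x)=\{\lambda x^*:\lambda\ge0,\ x^*\in\fs\varphi(x)\}.
$$
\end{Theorem}
\begin{proof}
At a global minimizer, $0\in\fs\varphi(x)$. So let $\varphi(y)<t:=\varphi(x)$ for some $y$, and let $\kappa>0$ be small. Lemma~\ref{Chord}, applied to $(x,t)$ and $(y,t-\kappa)$, shows that $\varphi<t$ at points arbitrarily close to $x$. By continuity, $C_t$ has nonempty interior. The point $x$ is not interior to $C_t$. Otherwise $x\in\,]x',y[$ for some $x'\in C_t$, and Lemma~\ref{Chord}, applied to $(x',t)$ and $(y,t-\kappa)$, would give $\varphi(x)<t$. By separation, $N(C_t;x)\ne\{0\}$.

Take any nonzero $p\in N(C_t;x)$. By \eqref{NonMin} and Lemma~\ref{Key}, $\sigma_p$ has a supergradient $\lambda$ at $t$. If $L>0$ is a Lipschitz constant of $\varphi$ near $x$, then $\B_{\delta/L}(x)\subset C_{t+\delta}$ for small $\delta>0$. Hence $\lambda\ge D^+\sigma_p(t)\ge\|p\|/L>0$, and $p/\lambda\in\fs\varphi(x)$ by Lemma~\ref{Transfer}. The reverse inclusion is \eqref{C} with $r=0$.
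\end{proof}

\begin{Remark}\label{Sharp}
Both the dimension and the robustness matter in Theorem~\ref{Everywhere}. The function $\min\{x,2x\}$ is $1$-robustly quasiconvex on $\R$, and $\min\{x_1,2x_1\}$ is quasiconvex on $\R^2$. Both are Lipschitz, and neither has a Fr\'echet subgradient at the origin.
\end{Remark}

\section{Characterizations in Banach Spaces}
We begin by isolating what is needed for the sufficiency of \eqref{A} and \eqref{B}. The first part of the next proof follows \cite[Theorem 4.1]{ACL94}, and the two cases condense the arguments of \cite{BKT}.

\begin{Lemma}\label{Sufficient}
Let $\varphi$ be proper and l.s.c., and let $\graph T\subset\graph\fs\varphi$. Suppose that $T+v^*$ has the three-point property for $\varphi_{v^*}$ for every $v^*\in X^*$. If \eqref{A} holds on $\graph T$, or if \eqref{B} holds on $\graph T$, then $\varphi$ is $\alpha$-robustly quasiconvex.
\end{Lemma}
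\begin{proof}
Let $\|v^*\|<\alpha$ and $f:=\varphi_{v^*}$. We first show that $f$ is quasiconvex if $T+v^*$ is quasimonotone. Suppose that $v\in\,]u,w[$ and $f(v)>\max\{f(u),f(w)\}$. Take $(x_n,x_n^*)\in\graph(T+v^*)$ with $x_n\to c\in[u,v[$ and $\la x_n^*,w-x_n\ra>0$. Write $v=(1-\theta)c+\theta w$ with $\theta\in\,]0,1[$. By lower semicontinuity, we can fix $n$ such that $v':=(1-\theta)x_n+\theta w$ satisfies $f(v')>f(w)$. The three-point property for $w,v',x_n$ gives $(y_j,y_j^*)\in\graph(T+v^*)$ with $y_j\to c'\in[w,v'[$ and $\la y_j^*,x_n-y_j\ra>0$. Since $\la x_n^*,y_j-x_n\ra\to\la x_n^*,c'-x_n\ra>0$, the operator $T+v^*$ is not quasimonotone.

\medskip\noindent
\textbf{Case 1.} \eqref{B} holds on $\graph T$.

Suppose that $\la x^*+v^*,y-x\ra>0$ and $\la y^*+v^*,x-y\ra>0$ for two pairs in $\graph T$. Then the premise of \eqref{B} holds, and the sum of the two inequalities contradicts its conclusion. So $T+v^*$ is quasimonotone and $f$ is quasiconvex.

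\medskip\noindent
\textbf{Case 2.} \eqref{A} holds on $\graph T$.

Applying \eqref{A} at whichever of two points has the larger value of $\varphi$, we see that $T$ is quasimonotone. Hence $\varphi$ is quasiconvex. Suppose that $z\in\,]a,b[$ and $f(z)>\max\{f(a),f(b)\}$, where $\varphi(a)\le\varphi(b)$. From $\varphi(z)\le\varphi(b)$ we get $\la v^*,z-b\ra>0$, hence $\la v^*,a-z\ra>0$, and hence $\varphi(a)<\varphi(z)$. By quasiconvexity, $\varphi$ exceeds $\varphi(a)$ on $[z,b]$ and is nondecreasing from $z$ to $b$.

There is $u\in\,]z,b]$ such that $f(u)<f(z)$ and $f>f(a)$ on $[z,u]$. Indeed, if $f>f(a)$ on $[z,b]$, take $u=b$. Otherwise let $b'$ be the point of the closed set $[z,b]\cap\{f\le f(a)\}$ nearest to $z$. For $u\in\,]z,b'[$ we have $f(u)\le f(b')+\la v^*,u-b'\ra$, so any such $u$ close to $b'$ will do.

The three-point property for $u,z,a$ gives $(x_n,x_n^*)\in\graph T$ with $x_n\to c\in[u,z[$ and $\la x_n^*+v^*,a-x_n\ra>0$. For large $n$ we have $\varphi(x_n)>\varphi(a)$ and $f(x_n)>f(a)$. Then \eqref{A} leads to the contradiction
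\[
\la x_n^*+v^*,a-x_n\ra\le\max\{(\|v^*\|-\alpha)\|a-x_n\|,\ f(a)-f(x_n)\}\le0 .\qedhere
\]
\end{proof}

We now state the main characterization.

\begin{Theorem}\label{Main}
Let $\varphi:X\to\Rb$ be a proper l.s.c.\ function on an arbitrary Banach space $X$, and let $\alpha>0$. The following statements are equivalent:
\begin{itemize}
\item[\rm(a)] $\varphi$ is $\alpha$-robustly quasiconvex;
\item[\rm(b)] $\varphi$ is reliable and \eqref{A} holds on $\graph\fs\varphi$;
\item[\rm(c)] $\varphi$ is reliable and \eqref{B} holds on $\graph\fs\varphi$;
\item[\rm(d)] $\dom\varphi$ is convex, and for each $z\in\dom\varphi$ there are pairs $(x_n,x_n^*)\in\graph\fs\varphi$ satisfying \eqref{C} such that $x_n\to z$ and $\liminf_n\la x_n^*,z-x_n\ra\ge0$.
\end{itemize}
If $\varphi$ is real-valued and continuous, they are also equivalent to:
\begin{itemize}
\item[\rm(e)] the points $x$ at which some $x^*\in\fs\varphi(x)$ satisfies \eqref{C} are dense in $X$.
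\end{itemize}
\end{Theorem}
\begin{proof}
By Theorem~\ref{Fuzzy} and Lemma~\ref{Necessary}, (a) implies (b) and (c). With Lemma~\ref{Mean} for $S=\{z\}$, the same two results show that (a) implies (d). Each of (b) and (c) implies (a) by Lemmas~\ref{Three}(a) and~\ref{Sufficient}.

\medskip\noindent
(d)$\Rightarrow$(a) Let $\|v^*\|<\alpha$ and $f:=\varphi_{v^*}$. Suppose that $z\in\,]a,b[$ and $f(z)>\max\{f(a),f(b)\}$. Then $z\in\dom\varphi$, so we may take $(x_n,x_n^*)$ as in (d). Choose $\eta\in\,]0,\alpha-\|v^*\|[$ with $f(y)<f(z)-\eta\|y-z\|$ for $y\in\{a,b\}$. By lower semicontinuity, $f(y)\le f(x_n)-\eta\|y-x_n\|$ for large $n$. Condition \eqref{C}, with $r=-\eta-\la v^*,y-x_n\ra/\|y-x_n\|$, gives
\begin{equation}\label{TwoSides}
\la x_n^*+v^*,y-x_n\ra\le-\eta\|y-x_n\|\qquad\text{for }y\in\{a,b\}.
\end{equation}
A convex combination of these two inequalities yields $\limsup_n\la x_n^*,z-x_n\ra<0$, contrary to (d).

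\medskip\noindent
Now let $\varphi$ be real-valued and continuous. Clearly (d) implies (e). Assuming (e), repeat the preceding argument with any pairs $(x_n,x_n^*)$ that satisfy \eqref{C} and $x_n\to z$. By continuity, \eqref{TwoSides} holds for large $n$ with $a,b$ replaced by $a+x_n-z$ and $b+x_n-z$. Since $x_n$ lies between these two points, a convex combination gives $0<0$. Hence (e) implies (a).
\end{proof}

\begin{Remark}\label{Example}
In an Asplund space reliability is automatic, so the equivalence of (a), (b) and (c) becomes Theorem~\ref{Old}. In general it cannot be omitted. The norm of $\ell_1$ is nowhere Fr\'echet differentiable, so $-\|\cdot\|$ has no Fr\'echet subgradients and satisfies \eqref{A} and \eqref{B} vacuously.

In (c) it cannot even be replaced by the density of $\dom\fs\varphi$. Let $E\subset[0,1]$ be compact and nowhere dense with Lebesgue measure $|E|>0$, and define $\varphi(x):=-\big|E\cap[0,\|x\|]\big|$ on $\ell_1$, with unit vectors $e_n$. This Lipschitz function is locally constant on a dense open set. It is not quasiconvex, since $\varphi(\pm e_1)<\varphi(0)$. Let $x^*\in\fs\varphi(x)$, $\|h\|=1$ and $\tau>0$, and choose a coordinate $n$ with $|x_n+\tau h_n|\le\tau/2$. Then $\|x+\tau h\pm2\tau e_n\|\ge\|x\|$, so $\la x^*,\tau h\pm2\tau e_n\ra\le o(\tau)$. Adding the two inequalities and letting $\tau\downarrow0$ gives $\la x^*,h\ra\le0$. Thus every Fr\'echet subgradient of $\varphi$ is zero, and \eqref{B} holds.
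\end{Remark}

For locally Lipschitz functions, one subgradient per point decides the question, and reliability disappears from the statement.

\begin{Theorem}\label{Selection}
Let $X$ be a Banach space with $\dim X\ge2$, let $\varphi:X\to\R$ be locally Lipschitz, and let $\alpha>0$. The following statements are equivalent:
\begin{itemize}
\item[\rm(a)] $\varphi$ is $\alpha$-robustly quasiconvex;
\item[\rm(b)] $\fs\varphi$ has a selection $T:X\to X^*$ such that \eqref{A} holds on $\graph T$;
\item[\rm(c)] $\fs\varphi$ has a selection $T:X\to X^*$ such that \eqref{B} holds on $\graph T$.
\end{itemize}
\end{Theorem}
\begin{proof}
Under (a), a selection exists by Theorem~\ref{Everywhere}, and it satisfies \eqref{A} and \eqref{B} by Lemma~\ref{Necessary}. The converse implications follow from Lemmas~\ref{Three}(b) and~\ref{Sufficient}.
\end{proof}

By Remark~\ref{Sharp} this theorem fails for $X=\R$, and by Remark~\ref{Example} a densely defined selection is not enough in (c).

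\medskip
We finally turn to second-order conditions. For $(x,x^*)\in\graph\fs\varphi$ and $u\in X$, the Fr\'echet second-order subdifferential $\fs^2\varphi(x,x^*)(u)$ is the set of all $z^*\in X^*$ such that
\begin{equation}\label{Coder}
\la z^*,y-x\ra-\la y^*-x^*,u\ra\le o(\|y-x\|+\|y^*-x^*\|)
\end{equation}
as $(y,y^*)\to(x,x^*)$ in norm within $\graph\fs\varphi$. The first assertion below needs none of the smoothness assumed in \cite{KP}. The converse is a sufficient condition of the kind obtained there, and is included to complete the characterization.

\begin{Theorem}\label{Second}
Let $\varphi:X\to\Rb$ be a proper l.s.c.\ function on a Banach space $X$. If $\varphi$ is $\alpha$-robustly quasiconvex, then for all $(x,x^*)\in\graph\fs\varphi$ and $u\in X$,
\begin{equation}\label{D}
|\la x^*,u\ra|<\alpha\|u\|\quad\Longrightarrow\quad\la z^*,u\ra\ge0\ \text{ for all }z^*\in\fs^2\varphi(x,x^*)(u).
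\end{equation}
The converse holds if $X$ is Asplund and $\varphi$ is of class $C^1$ on $X$.
\end{Theorem}
\begin{proof}
Let $\varphi$ be $\alpha$-robustly quasiconvex, and suppose that \eqref{D} fails. By homogeneity we may assume that $\|u\|=1$. Put $e:=-u$, $c:=\la z^*,e\ra/4>0$ and
$$
f(h):=\varphi(x+h)-\varphi(x)-\la x^*,h\ra .
$$
Then $0\in\fs f(0)$, and $f$ is reliable by Theorem~\ref{Fuzzy}. For $\rho\in\,]0,1[$, let $Q$ be the closed convex cone generated by $\B_\rho(e)$, let $d_Q$ be the distance to $Q$, and let $Q':=\{h:d_Q(h)\le\rho\|h\|\}$. The unit vectors of $Q'$ lie within $4\rho$ of $e$. We can therefore fix $\rho$ so that
$$
\la z^*,h\ra\ge2c\|h\|\quad\text{and}\quad|\la x^*,h\ra|<\alpha\|h\|\qquad\text{for all }h\in Q'\setminus\{0\}.
$$
Then $f\ge0$ on $Q'$, since $f(h)<0$ would contradict \eqref{C} for $r$ slightly below $\la x^*,h\ra/\|h\|$.

Let $\eps>0$. Choose $R\in\,]0,\eps[$ such that $f(h)\ge-\eps\rho\|h\|/2$ for $\|h\|\le R$. Then choose $\tau\in\,]0,\eps[$ with $2\tau\|z^*\|<\min\{\eps\rho,cR\}$. On the closed ball of radius $R$ around $0$, the function
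$$
F:=f+\eps d_Q+\frac c2\|\cdot\|^2-\tau z^*
$$
is bounded below and vanishes at $0$. It is positive outside $Q'$ and on the boundary sphere. Given $\eta>0$, Ekeland's principle thus yields $h_0\in Q'$ with $\|h_0\|<R$ that is a local minimizer of $F+\eta\|\cdot-h_0\|$. By reliability, there are $h,h'\in\B_\eta(h_0)$ and $h^*\in\fs f(h)$ such that
$$
h^*=\tau z^*-a^*-b^*,\qquad a^*\in\eps\,\partial d_Q(h'),\qquad\|b^*\|\le c\|h'\|+2\eta .
$$
We have $\|a^*\|\le\eps$. Also $a^*$ is bounded above on the cone $Q$, hence nonpositive on it, so $\la a^*,e\ra\le-\rho\|a^*\|$. It follows that
\begin{align*}
\la z^*,h\ra-\la h^*,u\ra&\ge c\|h_0\|+4c\tau+\rho\|a^*\|-(\|z^*\|+c+2)\eta,\\
\|h\|+\|h^*\|&\le(1+c)\|h_0\|+\tau\|z^*\|+\|a^*\|+(c+3)\eta .
\end{align*}
Put $A:=\|h_0\|+\tau+\|a^*\|\in[\tau,3\eps]$. If $\eta$ is small enough compared with $\tau$, the first quantity is at least $\frac12\min\{c,\rho\}A$ and the second is at most $(2+c+\|z^*\|)A$. Since $(x+h,x^*+h^*)\in\graph\fs\varphi$ and $\eps$ is arbitrary, this contradicts \eqref{Coder}.

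\medskip
Conversely, let $X$ be Asplund, and let $\varphi$ be of class $C^1$ but not $\alpha$-robustly quasiconvex. By Theorem~\ref{Main}, \eqref{B} fails at some $x,y$. With $e$ and $r$ as in \eqref{FailB}, the continuous function $G:=\la\nabla\varphi(\cdot),e\ra$ satisfies $G(y)<r<G(x)$. Pick $r'$ with $r<r'<\min\{\alpha,G(x)\}$. Moving from $x$ to $y$, let $b$ be the first point where $G=r$, and let $a$ be the last point before $b$ where $G=r'$. Then $|G|<\alpha$ on $[a,b]$. The approximate mean value theorem in Asplund spaces \cite[Theorem 3.49]{Mor} gives points $x_n$ converging to a point of $[a,b]$ and $z_n^*\in\fs G(x_n)$ such that
$$
\liminf_n\la z_n^*,a-b\ra\ge G(a)-G(b)>0 .
$$
For large $n$ we thus have $\la z_n^*,e\ra<0$ and $|\la\nabla\varphi(x_n),e\ra|<\alpha$. By \eqref{Coder}, $\fs G(x_n)\subset\fs^2\varphi(x_n,\nabla\varphi(x_n))(e)$. Hence \eqref{D} fails.
\end{proof}

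\section{Conclusions}
Like convex functions, l.s.c.\ robustly quasiconvex functions satisfy the fuzzy Fermat rule for Fr\'echet subgradients in every Banach space. The Asplund hypothesis on the space in \cite{BKT} can therefore be replaced by a property of the function that is itself necessary. The same analysis gives subgradients at all points for locally Lipschitz functions in dimension at least two, criteria based on a single selection, and a second-order necessary condition without smoothness. Robustness is used essentially in Section~3, and we do not know whether Theorem~\ref{Fuzzy} remains true for functions that are merely quasiconvex.

\begin{thebibliography}{99}

\bibitem{ACL94} Aussel, D., Corvellec, J.-N., Lassonde, M.: Subdifferential characterization of quasiconvexity and convexity. J. Convex Anal. \textbf{1}, 195--201 (1994)

\bibitem{ACL95} Aussel, D., Corvellec, J.-N., Lassonde, M.: Mean value property and subdifferential criteria for lower semicontinuous functions. Trans. Amer. Math. Soc. \textbf{347}, 4147--4161 (1995)

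\bibitem{BGJ1} Barron, E.N., Goebel, R., Jensen, R.R.: The quasiconvex envelope through first-order partial differential equations which characterize quasiconvexity of nonsmooth functions. Discrete Contin. Dyn. Syst. Ser. B \textbf{17}, 1693--1706 (2012)

\bibitem{BGJ2} Barron, E.N., Goebel, R., Jensen, R.R.: Functions which are quasiconvex under linear perturbations. SIAM J. Optim. \textbf{22}, 1089--1108 (2012)

\bibitem{BGJ3} Barron, E.N., Goebel, R., Jensen, R.R.: Quasiconvex functions and nonlinear PDEs. Trans. Amer. Math. Soc. \textbf{365}, 4229--4255 (2013)

\bibitem{BKT} Bui, H.T., Khanh, P.D., Tran, T.T.T.: Characterizations of nonsmooth robustly quasiconvex functions. J. Optim. Theory Appl. \textbf{180}, 775--786 (2019). Theorem numbers refer to arXiv:1804.06983

\bibitem{CCH} Caro, S., Correa, R., Hantoute, A.: Normal cones to sublevel sets of convex and quasi-convex supremum functions. arXiv:2602.10342 (2026)

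\bibitem{Fabian} Fabian, M.: Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. Acta Univ. Carolin. Math. Phys. \textbf{30}, 51--56 (1989)

\bibitem{KP} Khanh, P.D., Phat, V.T.: Second-order characterizations of $C^1$-smooth robustly quasiconvex functions. Oper. Res. Lett. \textbf{46}, 568--572 (2018)

\bibitem{Matos} Matos Ascona, J.F., Huaccha Neyra, J.C., Santa Cruz Calder\'on, L., L\'opez-L\'azaro, H.L.: First-order characterizations of strong quasiconvexity with the exact modulus. arXiv:2611.17477 (2026)

\bibitem{Mor} Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I: Basic Theory. Springer, Berlin (2006)

\bibitem{Penot} Penot, J.-P.: Mean-value theorem with small subdifferentials. J. Optim. Theory Appl. \textbf{94}, 209--221 (1997)

\bibitem{Phelps} Phelps, R.R.: Convex Functions, Monotone Operators and Differentiability, 2nd edn. Lecture Notes in Mathematics 1364. Springer, Berlin (1993)

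\bibitem{PhuAn} Phu, H.X., An, P.T.: Stable generalization of convex functions. Optimization \textbf{38}, 309--318 (1996)

\bibitem{Zag} Zagrodny, D.: Approximate mean value theorem for upper subderivatives. Nonlinear Anal. \textbf{12}, 1413--1428 (1988)

\end{thebibliography}

\end{document}
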